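# Experimental Indistinguishability Is Undecidable

Claude

*Autonomous unpublished manuscript*

Eberhardt (2013) gave two causal structures with latent variables that agree on every independence test in single-intervention experiments and that also have faithful parameterizations with identical distributions in those experiments. I show that no algorithm can tell when the first property is accompanied by the second. The result concerns acyclic models with finite state spaces of unrestricted size, whose observed distributions are strictly positive and faithful. It holds for experiments on at most $k$ variables, for every fixed $k\ge1$, even when the structures have the same ancestral relations and, apart from their confounders, differ in one edge. When all experiments are available, the two properties coincide.

**1. Introduction.** Experiments can fail to separate two causal structures in two senses. The structures may imply the same independence relations in each experiment, so that one kind of test is of no use. Or they may generate the very same distributions, so that no test is. Eberhardt (2013) shows that a pair of three-variable structures with the first defect also has the second: his models PM1 and PM2 are faithful, yet agree under passive observation and every single intervention. He conjectures that similar pairs exist for any number of variables. My question is how far the step from the first defect to the second can be generalized. Is it always available? If not, can we say when it is?

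A *causal structure* is a directed acyclic graph over a set $V$ of $N$ observed variables and some latent variables without parents. I write $u\leftrightarrow v$ when $u$ and $v$ share a latent parent. A *parameterization* assigns every variable a finite state space and a conditional probability table. It is *positive* if every configuration of the observed variables has positive probability. The *experiment on* $J\subseteq V$ removes the arrows into $J$, randomizes the members of $J$ uniformly and independently, and records $V$. Passive observation is the case $J=\emptyset$.

Fix $k$ and consider all experiments with $|J|\le k$.

- A parameterization is *faithful* if, in each of these experiments, the conditional independences among the observed variables are exactly the d-separations of the manipulated graph.
- Two structures are *$k$-equivalent* if they have the same d-separations among observed variables in each of these experiments.
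- They are *$k$-indistinguishable* if they have positive, faithful parameterizations with identical observed distributions in each of these experiments.

The last notion is an experimental version of weak faithful indistinguishability (Spirtes, Glymour, and Scheines 2000, chap. 4). It implies $k$-equivalence.

For passive observation without latent variables the converse holds as well (Verma and Pearl 1990; Meek 1995). With latent variables, several neighboring questions have graphical answers. Evans (2018) determines the equality constraints on a discrete passive distribution. Zhou, Elahi, and Kocaoglu (2025) characterize when two structures imply the same do-calculus invariances across experiments. Ansanelli, Wolfe, and Spekkens (2024) characterize when two structures can generate the same range of data under exhaustive experimentation. One might expect a similar criterion for $k$-indistinguishability.

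The closest negative result is due to Li (2024). Building on the undecidability of conditional independence implication (Kühne and Yashfe 2022; Li 2023), he shows that it is undecidable which independences two latent-free networks jointly imply. That problem is trivial for networks with the same d-separations, and his construction uses deterministic relations and no experiments. Here the structures must agree on all d-separations, and therefore on the causal order that experiments reveal, and the data must be positive.

**2. The Limits of a Criterion.** Equivalence does not imply indistinguishability. Figure 1 gives a small example.

$$\text{Structure 1:}\quad x\to t\to y\to z,\qquad t\leftrightarrow z,\qquad x\to z$$
$$\text{Structure 2:}\quad x\to t\to y\to z,\qquad t\leftrightarrow z,\qquad x\leftrightarrow z$$

Figure 1.

The structures are 1-equivalent. Unless $x$ is randomized, the two kinds of edge between $x$ and $z$ are interchangeable, because $x$ is a collider on no path. When $x$ is randomized, the only separation in either structure is that of $x$ from $y$ by $t$.

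Now use the experiment on $x$ to compute
$$\sum_t P(t\mid x)\,P(z\mid x,t,y).$$
In both structures this is the distribution of $z$ when $x$ and $y$ are both set. In structure 2 it cannot vary with $x$. In structure 1 it equals $P(z\mid x,y)$ in the experiment on $y$, so faithfulness requires it to vary with $x$. Hence the structures are not 1-indistinguishable.

This constraint is well known (Robins 1986; Verma and Pearl 1990), as is its use in testing edges (Shpitser, Richardson, and Robins 2009). The point of the example is that ordinary faithfulness guarantees the test's success: a constraint of one structure combines with a constraint of the other to force an independence that neither implies. The following theorem shows that such combinations can carry out arbitrary computations. Recall that the halting problem for two-counter machines started with empty counters is complete among the recursively enumerable problems (Minsky 1967).

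**Theorem 1:** From a two-counter machine $M$ and an integer $k\ge1$ one can compute structures $G_1$ and $G_2$ over $n+k$ observed variables, with $n$ depending only on $M$, such that:

(i) they have the same ancestral relations and directed edges among observed variables, except for one edge $x\to z$ that only $G_1$ has;

(ii) they are $k$-equivalent;

(iii) they are $k$-indistinguishable if and only if $M$ halts.

Appendix B translates the machine into conditions on a regression function $\psi$. Appendix C builds the structures. In $G_1$ the function $\psi$ is the same across a range of experiments, and its mean determines the direct effect of $x$ on $z$. In $G_2$ each of these experiments imposes one of the machine's conditions. Additional confounding hides all of this from independence tests. If $M$ runs forever, the conditions force the direct effect to vanish (app. D). If $M$ halts, its computation yields a pair of models like PM1 and PM2 (app. E).

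Once the sizes of all state spaces are fixed, the existence of such a pair is a question about polynomial equations and inequalities, and so is decidable (Tarski 1951). The $k$-indistinguishable pairs can therefore be enumerated. Theorem 1 then has three consequences for every fixed $k\ge1$:

1. The set of $k$-indistinguishable pairs is complete among the recursively enumerable sets. In particular, no effective graphical criterion characterizes it.
2. No computable function of the structures bounds the number of states needed to exhibit their indistinguishability.
3. No sound, effective system of rules can certify distinguishability for all pairs that have it.

The undecidability also extends to very large experiments. Let $f$ be any unbounded computable function, however slowly it grows. Since $N-k=n$ does not depend on $k$, we can choose $k$ so that $N-k\le f(N)$. The problem thus remains undecidable on instances with $k\ge N-f(N)$.

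**3. Exhaustive Experimentation.** Woodward's (2003) definition of a direct cause appeals to interventions on all variables but one. When these are available, the difficulty disappears.

**Theorem 2:** Two structures over $N$ observed variables are $(N-1)$-indistinguishable if and only if they are $(N-1)$-equivalent.

The proof is in appendix A. So an interventionist who can perform every experiment can read off from d-separation which pairs of hypotheses the experiments are guaranteed to separate, given positivity and faithfulness. An investigator whose experiments may fall short of this by a slowly growing number of variables has no general method for doing so. Eberhardt argued that what experiments establish depends on background assumptions. Theorem 1 adds that, even with standard assumptions fixed, what they are guaranteed to establish need not be computable.

Positivity and the absence of a bound on the state spaces both matter to the proof of theorem 1. I have not settled the problem without positivity, for passive observation alone, or when $N-k$ is a fixed constant of at least two.

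## Appendix A

A *walk* may repeat vertices and edges. It is *open* given $C$ if its colliders lie in $C$ and its other vertices lie outside $C$. Two variables are d-connected given $C$ exactly when an open walk joins them (Koster 2002).

A *connection* is a d-connection between two observed variables, given some set, in some experiment with $|J|\le k$. A *matched pair* consists of positive parameterizations of the two structures with identical distributions in all these experiments. It *displays* a connection if the corresponding dependence holds. The first two lemmas adapt the path and product constructions of Geiger and Pearl (1990); see Karvanen (2026) for a related use of products.

**Lemma 1:** Two $k$-equivalent structures are $k$-indistinguishable if each connection is displayed by some matched pair.

*Proof:* Run these finitely many pairs independently, and let each variable be the tuple of its values in them. The result is a matched pair. A conditional independence in a product holds in each factor, so the product displays every connection. Since d-connected sets contain a d-connected pair, it is faithful. QED

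A *section* of a walk is a maximal subwalk consisting of one or more bidirected edges.

**Lemma 2:** Let a connection be witnessed by an open walk in $G$. Suppose that $G'$ contains the walk's directed edges and that the vertex set of each section is connected by the bidirected edges of $G'$ within it. Then some matched pair displays the connection.

*Proof:* Give each variable one bit for each of its occurrences on the walk. Each occurrence of a bidirected edge carries an independent fair bit, as does each vertex occurrence that receives no arrowhead. Every other vertex occurrence takes the sum modulo 2 of the bits arriving along the walk.

Call the fair bits $t_0,\dots,t_m$ in order. In the experiment in question, the conditioning set reveals exactly the sums $t_{i-1}+t_i$. The endpoints contain $t_0$ and $t_m$, so they are conditionally dependent.

The latent contributions to the occurrences in a section are uniform subject to summing to zero. To reproduce them in $G'$, put fair bits on a bidirected spanning tree of the section's vertices. Each vertex adds its incident bits and splits the total uniformly at random among its occurrences. The two models then agree in all experiments. Finally, flip each observed bit, as it is generated, with a small probability. This gives positivity, and the dependence persists by continuity. QED

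*Proof of theorem 2:* Let $G$ and $G'$ be $(N-1)$-equivalent. They have the same directed edges, since $u\to v$ holds exactly when $u$ and $v$ are d-connected in the experiment on $V\setminus\{v\}$. For a given connection, choose an open walk in $G$ with as few bidirected edges as possible. Let $v_0\leftrightarrow\dots\leftrightarrow v_m$ be a section, with vertex set $S$. By the lemmas it suffices to show that $S$ is bidirected-connected in $G'$.

If $v_0$ is a collider, let $p$ be the preceding vertex, so that $p\to v_0$. Otherwise let $p=v_0$. Define $q$ likewise at the other end. Then $p,q\notin C$ and $S\setminus\{p,q\}\subseteq C$.

We have $p\ne q$. Otherwise the piece from $p$ to $q$ could be replaced by $p\to v_0\leftarrow p$ if both $v_0$ and $v_m$ are colliders, and deleted if not, contradicting minimality. It follows that $p\notin S$ unless $p=v_0$, and similarly for $q$.

Call a path from $p$ to $q$ a *link* if all its interior vertices are colliders. A manipulated graph has a link exactly when $p$ and $q$ are d-connected given all other variables. In the experiment on $V\setminus S$ there is a link in $G$, and hence one in $G'$. The vertices receiving arrowheads on the latter form a nonempty set $S'\subseteq S$ that is bidirected-connected in $G'$. That link survives the experiment on $V\setminus S'$. So $G$ has a link with all its arrowheads in $S'$, and thus with at most $|S'|-1$ bidirected edges.

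Substitute this link for the piece from $p$ to $q$. Its edges survive the original experiment, which does not randomize $S$, and its interior lies in $C$. If $p\notin S$, the link has a tail at $p$. If $p=v_0$, then $p$ is an endpoint or has a tail on its other side. The same holds for $q$, so the new walk is open. Minimality gives $|S'|-1\ge m\ge|S|-1$, and hence $S'=S$. QED

## Appendix B

Each nonhalting state of $M$ either increments a counter, or tests a counter for zero and decrements it if it is not zero. The next state may depend on the test.

I represent a computation by three stacks over disjoint alphabets. The counter alphabets $W_1,W_2$ are copies of $\{*,0,1,2\}$, in which 1 *follows* $*$ and $i+1$ follows $i$ modulo 3. The control alphabet $W_0$ consists of tuples $(q,\alpha,\beta,t)$ recording a state, two counter letters, and a time modulo 3. One control letter follows another if its time is greater by one. No letter follows itself, and no two letters follow each other.

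A *stack* is a word in which each letter follows its predecessor. Counter stacks start with $*$, and one of length $m+1$ represents $m$. Control stacks start with $A_0=(q_0,*,*,0)$, where $q_0$ is the initial state. A *configuration* $c=(c_0,c_1,c_2)$ has one stack of each kind. Its *top* is the set of their last letters. The initial configuration has three one-letter stacks and top $T_0=\{A_0,*_1,*_2\}$.

Suppose the last control letter is $(q,\alpha,\beta,t)$. If $q$ halts there is no move. Otherwise evaluate its instruction, treating a counter as zero when its recorded letter is $*$. This gives a next state $q'$ and possibly a counter operation.

- If there is an operation and the counter stacks end in $\alpha,\beta$, the move performs it by pushing or popping a letter.
- In all other cases the move pushes the control letter recording $q'$, the current last letters of the counters, and $t+1$.

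These moves simulate $M$. The control stack never shrinks, and two counter moves are never consecutive.

Write $cA'$ for the result of pushing $A'$ on the appropriate stack of $c$. A *rule* is a triple $(T,A,A')$, with $A\in T$ and $A'$ following $A$, such that some $c$ with top $T$ is joined to $cA'$ by a move in either direction. Moves depend only on tops, so this then holds for every $c$ with top $T$. Write $T'$ for $T$ with $A$ replaced by $A'$.

Now treat every letter as a variable. Add a variable $o$ and let $W=W_0\cup W_1\cup W_2\cup\{o\}$. Define pairs $C_j\subseteq S_j\subseteq W$, for $0\le j\le r$, by
$$(C_0,S_0)=(\{o\},\{o\}),\quad (C_1,S_1)=(\emptyset,\{*_1,*_2\}),\quad (C_2,S_2)=(T_0,T_0\cup\{o\}),$$
with one further pair $(T',T\cup T')$ for each rule.

A *solution* consists of a strictly positive kernel $P(W\mid x)$ on finite state spaces and a real function $\psi(x,W)$ such that:

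- the blocks $W_0,W_1,W_2$ are mutually independent given $x$;
- each $\psi_j=E[\psi\mid x,S_j]$ is a function of $(x,C_j)$;
- $\psi_0$ is a function of $o$ alone.

**Lemma 3:** (a) If $M$ does not halt, then $E[\psi\mid x]$ is constant in every solution. (b) If $M$ halts, there is a solution with $x=\pm1$ and rational probabilities, in which the law of $W\setminus\{o\}$ does not depend on $x$ and $\psi=\chi(W\setminus\{o\})+\gamma x$, with $E\chi=0$ and $\gamma\ne0$.

*Proof of (a):* Condition throughout on a value of $x$. Choose a function of each of the three bottom letters, that of $A_0$ having mean zero. Extend these to all stacks by $f_{uA'}=E[f_u\mid A']$, and put
$$\Lambda(c)=E[\psi f_{c_0}f_{c_1}f_{c_2}].$$

Let $j$ belong to a rule $(T,A,A')$, and let $c$ have top $T$. In both $\Lambda(c)$ and $\Lambda(cA')$ we may replace $\psi$ by $\psi_j$, which is a function of $T'$. Conditioning on $T'$ and using the independence of the blocks gives $\Lambda(c)=\Lambda(cA')$. So $\Lambda$ is constant along the run.

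By positivity, no nonconstant function of one variable is a function of another. As the state spaces are finite, conditional expectation between distinct variables therefore multiplies the $L^2$ norm of mean-zero functions by at most some $\rho<1$. By the Cauchy–Schwarz inequality and block independence, $|\Lambda(c)|$ is at most a constant times $\rho^{|c_0|}$. The control stack grows without bound, so $\Lambda$ vanishes at the initial configuration.

This holds for all choices of the three functions. Hence $E[\psi\mid x,T_0]$ does not depend on $A_0$. By pair 1 it equals $E[\psi\mid x]$, and by pair 2 so does $E[\psi\mid x,T_0,o]$. Thus $\psi_0(o)=E[\psi\mid x]$ for all values of $o$ and $x$, and both sides are constant.

*Proof of (b):* Let $\Omega$ be the set of configurations reachable from the initial one by moves in either direction. Moves are deterministic, so every member of $\Omega$ runs to the same halting configuration $c^*$, and does so within $2|c^*_0|$ moves. Each configuration has finitely many neighbors, so $\Omega$ is finite.

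Let $U$ be the set of nonempty prefixes of stacks occurring in $\Omega$. The variable $A$ is a vector of signs $\phi_u$, one for each $u\in U$ ending in $A$. Densities and averages in this construction refer to the uniform measure. For $A'$ following $A$, put
$$d_{AA'}=\varepsilon\sum\phi_u\phi_{uA'},$$
summing over $uA'\in U$ with $u$ ending in $A$. Give each block the density $1+\sum d_{AA'}$, where the sum ranges over its own letters, and let $p$ be the product of the three densities. For small rational $\varepsilon>0$ it is positive. Each variable is uniform, and $(A,A')$ has density $1+d_{AA'}$.

With $|c|$ the total length of $c$, define for each top $T$ and each rule $R=(T,A,A')$
$$\mu_T=\sum_{c\in\Omega\text{ with top }T}\varepsilon^{-|c|}\phi_{c_0}\phi_{c_1}\phi_{c_2},\qquad \nu_R=d_{AA'}\mu_{T'}-\mu_T.$$
Averaging $\mu_T$ over any member of $T$ gives zero. When $d_{AA'}\mu_{T'}$ is averaged over $A'$, the surviving terms come from the configurations $cA'\in\Omega$ for which $c$ has top $T$. Since $cA'\in\Omega$ exactly when $c\in\Omega$, this average is $\mu_T$. So $\nu_R$ averages to zero over $A'$. It also does so, term by term, over each of its other three variables.

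Put $\chi=(\sum_T\mu_T+\sum_R\nu_R)/p$. Then $E\chi=0$. Distinct rules have distinct sets $T\cup T'$, and the only tops inside that set are $T$ and $T'$. Therefore
$$E[\chi\mid T\cup T']=\frac{\mu_T+\mu_{T'}+\nu_R}{1+d_{AA'}}=\mu_{T'},$$
as the rule requires. Similarly $\theta=E[\chi\mid T_0]=\mu_{T_0}$, which gives the condition for pair 1. The terms of $\theta$ are orthogonal and include that of the initial configuration, so $\theta\neq0$.

Finally let $o=\pm1$ have conditional probability $\frac12\big(1+o(x/2+\eta\theta)\big)$, for a small rational $\eta>0$. This depends only on $x$ and $T_0$, which gives the condition for pair 2. Moreover,
$$E[\chi\mid x,o]=\frac{o\,\eta E\theta^2}{1+ox/2}=\tfrac43\,\eta E\theta^2\,(o-x/2).$$
With $\gamma=\frac23\eta E\theta^2$, the function $\psi_0$ does not depend on $x$. QED

## Appendix C

The *core* $K$ of the two structures consists of $x,y,z$, the set $W$, and, for each $0\le j\le r$:

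- a *switch* $s_j$ and a *gate* $g_j$;
- two *chains* $h_j=(h_{jl})_{l\ne j}$ and $h'_j=(h'_{jl})_{l\ne j}$, each ordered by $l\in\{0,\dots,r\}\setminus\{j\}$.

The remaining observed variables are $e_1,m_1,e_2,m_2$ and a set $B$ of $k-1$ variables. Put $J^*=B\cup\{y\}$.

The common part $G_0$ has the directed edges
$$x\to w\ \ (w\in W),\qquad w\to g_j\ \ (w\in C_j),\qquad x\to s_0,$$
$$h_{jl}\to s_l,\qquad h'_{jl}\to s_l,\qquad g_j\to y,\qquad s_j\to y,\qquad y\to z,$$
$$e_i\to m_i\to v\ \ (v\in K\setminus\{x,z\}),\qquad x\to b\to v\ \ (b\in B,\ v\in K\setminus\{x\}).$$
It also has $e\leftrightarrow v$ for each $e\in\{e_1,e_2\}\cup B$ and each other $v\in K\cup B$. Here and below, each listed bidirected edge has its own latent variable with two children.

**Structure $G_1$** adds:

- the edge $x\to z$;
- for $i=0,1,2$, a latent $\pi_i$ with children $W_i\cup\{o,y\}$ and a latent $\pi'_i$ with children $W_i\cup\{o,z\}$.

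**Structure $G_2$** instead adds:

- $x\leftrightarrow z$, $y\leftrightarrow z$, $s_0\leftrightarrow x$, and $s_j\leftrightarrow z$ for $j\ge1$;
- bidirected edges between consecutive members of each chain, between its last member and $z$, and between $g_j$ and the first member of $h'_j$;
- a latent $\omega$ with children $W$;
- for each $j$, a latent $\lambda_j$ whose children are $W\setminus S_j$, the first member of $h_j$, and $B$.

Both structures are acyclic and satisfy part (i) of theorem 1. Part (ii) follows from the next lemma.

**Lemma 4:** The connections of either structure are those of $G_0$ together with the following *exceptional* ones in the experiment on $J^*$: $x$ with $z$ given $C\subseteq J^*$, and $x$ with $v\in J^*$ given $z$ and a subset of $J^*\setminus\{v\}$.

*Proof:* The exceptional connections hold in both structures, through the edge between $x$ and $z$ and the edge $v\to z$. For the converse, fix $J$ and $C$. Call an edge *dispensable* if the manipulated $G_0$ has a walk between its ends that has the same end marks and is open at every interior vertex. Such a walk can replace the edge in any open walk.

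*Step 1.* Every edge $u\leftrightarrow v$ within $(K\cup B)\setminus J$, other than $x\leftrightarrow z$, is dispensable. If it meets $B$, it is in $G_0$. Otherwise we may assume $v\notin\{x,z\}$. One of the $k+1$ disjoint sets $\{e_1,m_1\}$, $\{e_2,m_2\}$, $\{b\}$ for $b\in B$ misses $J$. If it is $\{b\}$, use $u\leftrightarrow b\leftrightarrow v$ or $u\leftrightarrow b\to v$. If it is $\{e_i,m_i\}$, one of the following is open in its interior:
$$u\leftrightarrow e_i\leftrightarrow v,\qquad u\leftrightarrow e_i\to m_i\leftarrow e_i\leftrightarrow v,\qquad u\leftrightarrow e_i\to m_i\to v.$$

*Step 2.* Suppose $J\ne J^*$. If $z\in J$, no added edge remains to be considered. Otherwise one of the paths
$$x\to b\to z,\qquad x\to s_0\to y\to z,\qquad x\to o\to g_0\to y\to z$$
survives the experiment. If its interior meets $C$, stop at the first such vertex $v$ and finish with the dispensable edge $v\leftrightarrow z$. This shows that $x\to z$ is dispensable. If $x\notin J$, making the first edge bidirected shows the same for $x\leftrightarrow z$.

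*Step 3.* Suppose $J=J^*$. Add all the edges of step 1 to the manipulated structure, and take a shortest open walk for the connection. We may assume it uses the edge between $x$ and $z$. Both $x$ and $z$ now have bidirected edges to every member of
$$L=(K\cup\{e_1,e_2\})\setminus\{x,y,z\}.$$

Every edge at $x$ has an arrowhead at its other end, which lies in $L\cup\{z\}$. So an interior passage $v,x,z$ could be shortened to $v\leftrightarrow z$, or to $z$ if $v=z$. Up to reversal, the walk therefore starts with $x,z$.

If it continues, then $z\in C$. A next vertex $v\in L$ would allow the shortcut $x\leftrightarrow v$, so the next vertex is a parent $v\in J^*$ of $z$. A further edge $v\to v'$ would allow a shortcut too, since $v'\in L\cup\{z\}$. Thus the walk is $x,z$ or $x,z,v$.

If $C$ has a member outside $J^*\cup\{z\}$, that member is some $e_i$ or a descendant of it. Replace the first edge by the walk that takes $x\leftrightarrow e_i$, descends to the first member of $C$ on the way, returns, and takes $e_i\leftrightarrow z$. The result is open in $G_0$. If $C$ has no such member, the connection is exceptional. QED

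## Appendix D

**Lemma 5:** If $M$ does not halt, no matched pair for $G_1$ and $G_2$ is faithful.

*Proof:* Write $Q[S]$ for the probability of the values of $S$ when all other observed variables are set. It depends only on $S$ and its observed parents. It is positive, since $Q[S]\ge Q[V]$. The following identities come directly from the factorization of the model (Tian and Pearl 2002):

(a) If $v\in S$ has no child in $S$, then $Q[S\setminus\{v\}]=\sum_vQ[S]$.

(b) If $S$ and $S'$ are disjoint and share no latent parent, then $Q[S\cup S']=Q[S]Q[S']$.

Take a matched pair, and call $S$ *agreed* if $Q_1[S]=Q_2[S]$. We may delete from an agreed set a variable that is childless in it in both structures. We may also delete a part that shares no latent parent with the rest in either structure. Indeed, order the set by a common causal order. By (a), its initial segments are agreed. By (b), the factor of either part is the product, over the members of that part, of the ratios of $Q$ on successive initial segments.

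Start from the experiment on $B\cup I$, where $I\subseteq K$ and $|I|\le1$. Deleting the $m_i$ and then the $e_i$ shows that $K\setminus I$ is agreed. The latents of $G_0$ have at most one child in $K$ and play no further role.

Computing $Q[K\setminus\{z\}]/Q[K\setminus\{y,z\}]$ in both structures gives
$$Q_1[W,y]/Q_1[W]=Q_2[y],$$
and the right side does not depend on $x$ or $W$. Fix the values of all variables except $x$ and $W$, and define
$$P(W\mid x)=Q_1[W],\qquad \psi=Q_1[W,y,z]/Q_1[W,y].$$
By (a) and (b), the blocks $W_i$ are independent under $P$. No member of $W$ has a child in $W\cup\{y,z\}$, so for $S\subseteq W$,
$$E[\psi\mid x,S]=Q_1[S,y,z]/Q_1[S,y].$$
In particular $E[\psi\mid x]=Q_1[z]$, since $y$ and $z$ share no latent parent in $G_1$.

I claim that $(P,\psi)$ is a solution. For $j\ge1$ start with $K\setminus\{s_j\}$. For $j=0$ start with $K\setminus\{x\}$ and delete $s_0$, which is now unconfounded. Then make the following deletions in order.

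1. Delete $h_{lj}$ and $h'_{lj}$ for all $l\ne j$. Their only child was $s_j$. This leaves a gap in every chain except $h_j$ and $h'_j$.
2. For each $l\ne j$, delete $g_l$ together with the part of $h'_l$ before the gap. This set shares no latent parent with the rest.
3. Delete $W\setminus S_j$. These variables are childless, because $g_j$ is the only remaining gate.

The resulting set $K_j$ is agreed. In $G_1$ the ratio $Q[K_j]/Q[K_j\setminus\{z\}]$ equals $\psi_j$.

Obtain $D$ from $K_j$ by omitting $S_j$ and, for each $l\ne j$, the part of $h_l$ before the gap. In $G_2$ the omitted variables share no latent parent with $D$, since $\lambda_j$ has no child in $S_j$. Hence
$$\psi_j=Q_2[D]/Q_2[D\setminus\{z\}].$$
The set $D$ is disjoint from $W$, and its only parents in $W$ are the members of $C_j$. For $j=0$ it contains neither $x$ nor any child of $x$ in $G_2$. This proves the claim.

By lemma 3(a), $Q_1[z]$ does not depend on $x$, whatever values were fixed. In the experiment on $J^*$, the law of $(x,z)$ given $J^*$ is $Q_1[x]Q_1[z]$. So $x$ and $z$ are independent given $J^*$, although they are adjacent. QED

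## Appendix E

The remaining direction uses a form of the parity construction for hedges (Shpitser and Pearl 2006; see also Evans 2021). Call $R\subseteq V\setminus\{z\}$ a *route* if $R\cup\{z\}$ is bidirected-connected and each member of $R$ has a child in $R\cup\{z\}$. A route is *intact* if it misses $J$. Given a parameterization of the variables other than $z$, called the *base*, a *message* on $R$ is a function of the base values of the parents, observed or latent, of one member of $R$.

**Lemma 6:** Let $z$ be childless, and fix a base and finitely many routes and messages. Let $\Phi$ be a real quantity determined by which routes are intact, the messages on intact routes, and the base values of the parents of $z$. For every sufficiently small $\delta>0$, one can add coordinates to the variables and define $z=\pm1$ so that, in every experiment:

- the new observed coordinates are uniform and independent of one another and of the base;
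- if $z\notin J$, its conditional mean given these coordinates and the base is $\delta\Phi$.

*Proof:* Encode a message $\mathfrak m$, available at $v_0\in R$, in a finite abelian group. Put independent uniform group elements on the edges of a bidirected spanning tree of $R\cup\{z\}$. Add each at one end of its edge and subtract it at the other, obtaining totals $\sigma_v$. The totals for $v\in R$ are independent and uniform, and $\sigma_z=-\sum_{v\in R}\sigma_v$.

Let each member of $R$ choose one child in $R\cup\{z\}$. Give $v\in R$ a new coordinate $\beta_v=\sigma_v+\tau_v$, where $\tau_v$ is the sum of the $\beta_u$ over those $u$ that chose $v$. At $v_0$, also add $\mathfrak m$. In any experiment $z$ can compute
$$\sigma_z+\tau_z=\sum_{v\in R}(\beta_v-\tau_v-\sigma_v).$$
The equations are triangular in the causal order. So, given the base, the $\beta_v$ for $v\in R$ and the $\sigma_v$ for $v\in R\cap J$ are jointly uniform. The displayed sum is therefore $\mathfrak m$ if $R$ is intact. Otherwise it is uniform and independent of the base and the $\beta_v$.

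Do this independently for every message, and once more on each route for the zero message modulo 2. The latter gives $z$ a sign $\alpha_R$ that is 1 if $R$ is intact and an independent fair sign otherwise. Give $z$ the mean
$$\delta\sum_{\mathcal D}\Phi_{\mathcal D}\prod_{R\in\mathcal D}\alpha_R\prod_{R\notin\mathcal D}(1-\alpha_R).$$
Here $\mathcal D$ ranges over sets of routes, and $\Phi_{\mathcal D}$ is computed from the decoded messages as though exactly the routes in $\mathcal D$ were intact. For small $\delta$ the mean lies in $(-1,1)$. Averaging over the fair signs leaves only the term for the true set of intact routes. QED

**Lemma 7:** If $M$ halts, $G_1$ and $G_2$ are $k$-indistinguishable.

*Proof:* Take the solution of lemma 3(b). In formulas, $x$ denotes a sign coordinate of the variable $x$. I construct the following distributions in both structures, for all $|J|\le k$.

- The variables outside $W\cup\{z\}$ are independent and uniform.
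- Given these and the randomized members of $W$, the set $W\setminus J$ has its marginal law under $P(W\mid x)$.
- If $z\notin J$, its conditional mean given the other observed variables is $\delta\gamma x$ when $y\in J$, and $\delta E[\psi\mid x,W\setminus J]$ when $y\notin J$.

These distributions are positive for small $\delta$. Any coordinate used in only one construction is supplied in the other as independent uniform noise. Write $\widetilde W$ for the values that the mechanisms of $W$ produce before any are overwritten by intervention.

*Structure $G_1$.* The law of $W_i$ is rational, so it is the image of the uniform law on a cyclic group under some map $F_i$. Let $\pi_i,\pi'_i$ be uniform on that group and put $\widetilde W_i=F_i(\pi_i+\pi'_i)$. The variable $o$ sees $x$ and all six latents, so it can be drawn from its required law. Let $y$ record $(\pi_0,\pi_1,\pi_2)$, which is independent of $(x,\widetilde W)$. Give $z$ the mean
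$$\delta\Big(\chi\big(F_0(y_0+\pi'_0),F_1(y_1+\pi'_1),F_2(y_2+\pi'_2)\big)+\gamma x\Big).$$
If $y\notin J$, this is $\delta\psi(x,\widetilde W)$. If $y\in J$, the $y_i+\pi'_i$ are jointly uniform and independent of the observed variables other than $z$, so the term in $\chi$ averages to zero.

*Structure $G_2$.* Let the sign $x$ copy a fair sign from the latent it shares with $z$, and let the $\lambda_j$ be fair signs. For small $\zeta>0$, the two laws
$$P(W\mid x)\big(1\pm\zeta(\psi-\psi_j)\big)$$
have the same marginal on $S_j$. Let $\omega$ contain a uniform index $i\in\{0,\dots,r\}$ and, for each value of $x$, samples $W^{x,+}$ and $W^{x,-}$ from the two laws with $j=i$, coupled to agree on $S_i$. Put $\widetilde W=W^{x,\lambda_i}$. This respects the graph, since members of $S_i$ do not need $\lambda_i$.

Then $\widetilde W$ has law $P(W\mid x)$, and $E[\lambda_j\mid x,\widetilde W]=\zeta(\psi-\psi_j)/(r+1)$. So for every $j$,
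$$\Phi_j=\psi_j+(r+1)\lambda_j/\zeta\qquad\text{satisfies}\qquad E[\Phi_j\mid x,\widetilde W]=\psi.$$
Computing $\Phi_j$ requires only $x$, $\lambda_j$, and the values of $\widetilde W$ on $C_j$. Moreover, $\Phi_0$ does not require $x$, and $\Phi_1$ requires no member of $W$.

Apply lemma 6 with these routes:

- $\{y\}$, with no message;
- each $\{b\}$ for $b\in B$, carrying $x$ and $\lambda_1$;
- for each $j$, the route $R_j$ consisting of $y$, $g_j$, the chains $h_j$ and $h'_j$, all switches except $s_j$, and also $x$ if $j\ne0$. It carries $\lambda_j$ and the values of $C_j$.

Let $z$ read $x$ from an intact $\{b\}$ if there is one, and otherwise from the shared latent. Define $\Phi$ by the first applicable case, and as zero if none applies.

1. If $\{y\}$ is not intact, use $\gamma x$.
2. If some $\{b\}$ or $R_1$ is intact, use $\Phi_1$.
3. Use $\Phi_j$ for the least $j$ with $R_j$ intact.

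If some $\{b\}$ is intact, the inputs are correct. Otherwise $J$ consists of $B$ and at most one further variable $v$. In case 1, $v=y$, and in case 2, $x$ belongs to the intact route $R_1$. In both cases $x$ is not randomized and is read correctly.

In case 3, $v\in R_1\setminus\{y\}$, so $W=\widetilde W$. If $v=s_l$, then $R_l$ is intact, and otherwise $R_0$ is. The selected route either contains $x$, which is then not randomized, or is $R_0$, for which $x$ is not needed. Thus $G_2$ also produces the stated distributions.

*Faithfulness.* In the experiment on $J^*$, the mean of $z$ given $x$ and $J^*$ is $\delta\gamma x$. So this matched pair displays the exceptional connections of $x$ with $z$.

For $v\in J^*$, modify both models by giving $v$ an extra fair sign $\xi$ and multiplying $z$ by $\xi$. The edge $v\to z$ permits this, and the pair remains matched. In the experiment on $J^*$, the law of $(x,\xi,z)$ is now proportional to $1+\delta\gamma x\xi z$, independently of the rest of $J^*$. This displays the exceptional connections of $x$ with $v$.

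By lemma 4, every other connection has an open walk in $G_0$, so lemma 2 applies to it. Lemma 1 completes the proof. QED

Lemmas 5 and 7 give part (iii) of theorem 1.
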